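# Estimating the Best Achievable Error from Realizability Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-based tester uses random labeled examples to decide whether a target function lies in a hypothesis class or is $\varepsilon$-far from it. This can take far fewer examples than learning. We determine, up to logarithmic factors, the worst-case cost of passing from such a test to an estimate of the best error achievable in the class. This answers a question of Chakraborty, Fischer, Ghosh, Mishra and Sen (RANDOM 2022). Suppose that the tester uses $m\ge1/\varepsilon$ examples, and let $\alpha\ge20\varepsilon$ be the desired accuracy. If the tester is distribution-free, then the minimum training error on $\widetilde O(\varepsilon^2m^2/\alpha^2)$ examples is an accurate estimate, even when uniform convergence fails. If the class is Boolean and the tester works under one known distribution, then $\widetilde O(\varepsilon m^2/\alpha^2)$ examples suffice. Neither bound depends on the domain size or the VC dimension, and both are optimal up to powers of $\log(1/\alpha)$.

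## 1 Introduction

Before paying for a large labeled dataset, one would like to know whether the intended model class can fit it. A hospital may ask whether any simple scoring rule predicts a diagnosis well. An engineer may ask whether a set of features supports an accurate linear classifier. The answer is a single number, so it may be much cheaper to obtain than a good hypothesis.

Property testing [GGR98] studies the simplest form of this question: does the class fit the labels perfectly, or does every hypothesis have error above $\varepsilon$? Since a perfect fit is rare, the more useful task is to estimate the error of the best hypothesis. This is known as tolerant testing or distance approximation [PRR06]. For learning, the agnostic problem reduces to the realizable one in great generality [HKLM22]. We ask what the corresponding reduction costs for testing.

**Sample-Based Testing.** We consider algorithms that see only random examples $(x,f(x))$, as in PAC learning [GGR98, GR16]. This restriction matters. With membership queries, some classes can be tested at constant cost and cannot be tolerantly tested at constant cost [FF06]. Chakraborty et al. [CFGMS22] proved that the gap is at most nearly quadratic for label-invariant properties of distributions. In their Section 1.2 they raise the problem of bounding the gap for sample-based testers.

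**Why a Tester Is Hard to Reuse.** A tester may reject as soon as it sees one inconsistency, so its behavior on $f$ need not distinguish error $0.1$ from error $0.4$. One could search for a small change to the labels that makes it accept, but that search can overfit the sample. Uniform convergence does not prevent this, because a class that is trivial to test can have arbitrarily large VC dimension. The control on overfitting has to come from the tester itself.

### 1.1 Our Contributions

Suppose that a class has an $\varepsilon$-tester using $m\ge1/\varepsilon$ examples. The table gives the worst-case number of examples needed to estimate its best error within $\alpha\ge20\varepsilon$. Tildes hide only powers of $\log(1/\alpha)$.

| Guarantee of the tester | General $\alpha$ | $\alpha=20\varepsilon$ |
|---|---|---|
| Every distribution | $\widetilde\Theta(\varepsilon^2m^2/\alpha^2)$ | $\widetilde\Theta(m^2)$ |
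| One known distribution, Boolean labels | $\widetilde\Theta(\varepsilon m^2/\alpha^2)$ | $\widetilde\Theta(m^2/\varepsilon)$ |

**Distribution-Free Testability Makes Training Error Reliable.** The estimator in the first row is the minimum training error (Theorem 4.1). It never runs the tester, which appears only in the analysis. The bound is also independent of the number of labels.

**Under a Fixed Distribution, Correlations Determine the Best Error.** From any tester we build a family of functions whose correlations with the target are cheap to estimate and nearly determine its distance from the class (Lemma 3.1). The estimator finds any labeling with the right correlations and reports the best error for that labeling (Theorem 4.2).

**The Two Models Have Different Gaps.** Theorem 4.3 gives lower bounds for both rows, with no logarithmic loss. At accuracy $20\varepsilon$, the gap is quadratic in the distribution-free model. Under the uniform distribution it is larger by a factor $1/\varepsilon$, and it is cubic when $m=\Theta(1/\varepsilon)$.

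These are statements about sample complexity, and we make no claim of computational efficiency. We have not optimized the constant $20$ or the logarithmic factors.

### 1.2 Related Work

Testing with fewer examples than learning has been studied for specific classes, including unions of intervals and halfspaces [KR00, BBBY12]. Blum and Hu [BH18] estimate the best error using active label queries, and Kong and Valiant [KV18] do so for linear models. Blais, Ferreira Pinto and Harms [BFH21] prove distribution-free lower bounds through variants of the VC dimension.

Two general results are closest to ours. Blais and Yoshida [BY19] show that Boolean properties testable with a constant number of uniform examples are essentially determined by the averages of the function on a constant-size partition. Dwork and Tankala [DT25] give a computational version. These characterizations do not give polynomial bounds in $m$. Blanc and Valiant [BV24] show that subsampling makes adaptive and oblivious corruptions equivalent. They address a different question, but for constant $\alpha$ their theorem, applied to label corruptions, can be used to obtain an estimator with $O(m^4)$ examples. We know of no better previous bound for general classes. In that regime our bounds are $O(m^2)$, which is optimal.

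For dense graphs, testing implies estimation [FN07], and Carenini and Seth [CS26] recently showed that the loss is polynomial.

Several of our tools are borrowed. Conditioning on a few variables to make the others nearly independent is known as pinning or correlation rounding [Mon08, BRS11, RT12], and [BV24] also use it. Solving an optimization problem on a surrogate that passes correlation tests is the method of multiaccuracy and omniprediction [HKRR18, GKRSW22], which [HLRY23] extend to constrained problems. Controlling a function through the metric entropy of its gradients comes from nonlinear large deviations [CD16, Eld18]. We bound that entropy by the counting argument of Benedek and Itai [BI91].

## 2 Problem Setup

Let $X$ and $Y$ be finite sets and let $\mathcal H\subseteq Y^X$ be nonempty. For a distribution $\mu$ on $X$ and a function $f:X\to Y$, let $\mathcal D_f$ be the law of $(x,f(x))$ with $x\sim\mu$. Write
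$$\mathrm{dist}(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)],\qquad \mathrm{opt}(\mathcal D)=\min_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y],$$
and $\mathrm{opt}(f)=\mathrm{opt}(\mathcal D_f)$. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken with respect to $\mu$. Entropy $\mathrm H$, mutual information $\mathrm I$ and divergence $\mathrm{KL}$ use natural logarithms.

### 2.1 Testers and Estimators

**Definition 2.1.** Consider a randomized algorithm that receives independent examples from $\mathcal D_f$.

- It is an *$\varepsilon$-tester under $\mu$* if it accepts every $f\in\mathcal H$ and rejects every $f$ with $\mathrm{opt}(f)>\varepsilon$, each with probability at least $2/3$.
- It is an *$\alpha$-estimator under $\mu$* if, for every $f$, its output is within $\alpha$ of $\mathrm{opt}(f)$ with probability at least $2/3$.

The algorithm is *distribution-free* if its guarantee holds for every $\mu$.

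In all upper bounds we assume
$$0<20\varepsilon\le\alpha\le1/2\qquad\text{and}\qquad m\ge1/\varepsilon,$$
where $m$ is the sample size of the tester. The second condition can be met by drawing unused examples. By a majority vote, the tester's error probability drops to $0.01$ with $m_1=O(m)$ examples, where $m_1\ge m$. We call this the *amplified tester*.

### 2.2 Diffuse Noise

The next definition covers both sampling error and the error from randomly thinning a function.

**Definition 2.2.** A random linear functional $\xi$ on $\mathbb R^X$ is *$\tau$-diffuse* if it is a finite sum of independent mean-zero linear functionals $\xi_i$ such that, for every $\phi$,
$$|\xi_i(\phi)|\le\tau\|\phi\|_\infty\qquad\text{and}\qquad\sum_i\mathbb E\,\xi_i(\phi)^2\le\tau\|\phi\|_2^2.$$

Given $\tau$, a point $x$ is *light* if $0<\mu(x)\le\tau$ and *heavy* if $\mu(x)>\tau$. When $\mu$ is fixed, we discard points of mass zero.

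## 3 Our Approach

Both upper bounds use the tester to show that an optimal solution has a simple description, even when the class does not.

Under a fixed distribution, the simple object is the sensitivity of the optimum to a change in one label. We relax membership in $\mathcal H$ to the constraint that the tester accepts, and we add a penalty of order $\varepsilon$ for rejection. The sensitivity of the relaxed optimum is then controlled by the influence of one example on the tester. These influences can be learned from few examples, so they form a small family.

**Lemma 3.1.** *Let $Y=\{0,1\}$, and let $\mathcal H$ have an $\varepsilon$-tester under $\mu$ with $m$ examples. Put $\beta=\alpha/(100\ln(10/\alpha))$. There are $\tau>0$ with $1/\tau=O(\varepsilon m^2\alpha^{-2}\log^5(1/\alpha))$ and a finite family $\mathcal G\subseteq\mathbb R^X$, vanishing on heavy points, with the following properties.*

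1. *Every $\tau$-diffuse $\xi$ satisfies $\mathbb E\max_{w\in\mathcal G}|\xi(w)|\le2\beta$.*
2. *If $f,f':X\to\{0,1\}$ agree on heavy points and $|\langle w,f'-f\rangle|\le40\beta$ for all $w\in\mathcal G$, then $|\mathrm{opt}(f')-\mathrm{opt}(f)|\le0.7\alpha$.*

In the distribution-free model, the simple object is the set of training examples that an empirical risk minimizer gets right. Draw $z_1,\dots,z_N$ independently from $\mathcal D_f$, with $z_i=(x_i,y_i)$. Let $\hat h\in\mathcal H$ minimize the training error, with ties broken as a function of the multiset of examples. Put
$$b_i=\mathbf 1[\hat h(x_i)=y_i],\qquad W_i=(z_i,b_i),$$
and call an example *marked* if its bit is $1$. The sequence $W_1,\dots,W_N$ is exchangeable. Let $P_t$ be the conditional law of $W_{t+1}$ given $W_{\le t}$, and define the random variable
$$\delta_t=\min_{h\in\mathcal H}P_t\big(b=1,\ h(x)\ne y\big).$$
Thus $\delta_t$ is small when a hypothesis chosen from the first $t$ entries fits nearly all later marked examples.

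**Lemma 3.2.** *Let $\mathcal H$ have a distribution-free $\varepsilon$-tester with $m$ examples. There is $K=O(\varepsilon^2m^2\log^3(1/\alpha))$, with $K\ge1$, such that for all $\mu$, $f$ and $N\ge128K/\alpha^2$, some $t\le N/2$ satisfies*
$$\mathbb E\,\delta_t\le\alpha/4\qquad\text{and}\qquad\mathrm H(b_{\le t}\mid z_{\le t})\le K.$$

The proof alternates between two facts. If the marks are predictable, then after further conditioning the upcoming entries are nearly independent, and the tester forces $\delta_t$ to be small. If $\delta_t$ is small, then the optimality of $\hat h$ makes the marks more predictable still.

The two lemmas are proved in Appendices A and B.

## 4 Estimators from Testers

Our first theorem concerns the plug-in estimate. Let $\widehat{\mathcal D}$ be the empirical distribution of $N$ examples.

**Theorem 4.1.** *Let $\mathcal H$ have a distribution-free $\varepsilon$-tester with $m$ examples. There is*
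$$N_0=O\!\left(\frac{\varepsilon^2m^2}{\alpha^2}\log^3\frac1\alpha\right)$$
*such that, for all $\mu$, $f$ and $N\ge N_0$,*
$$\Pr\big[|\mathrm{opt}(\widehat{\mathcal D})-\mathrm{opt}(f)|>\alpha\big]\le2e^{-N\alpha^2/2}\le1/3.$$

The proof runs the tester on reweighted distributions. A tester for one distribution gives no guarantee on those, and the resulting bound is larger.

**Theorem 4.2.** *Let $\mathcal H\subseteq\{0,1\}^X$ have an $\varepsilon$-tester under $\mu$ with $m$ examples. Then it has an $\alpha$-estimator under $\mu$ with*
$$O\!\left(\frac{\varepsilon m^2}{\alpha^2}\log^6\frac1\alpha\right)$$
*examples.*

Appendix C derives both theorems from the lemmas of Section 3. The next theorem, proved in Appendix D, shows that the difference between them is necessary.

**Theorem 4.3.** *There are constants $c,C>0$ such that the following holds for all $\varepsilon\in(0,1)$, $\alpha\in(0,1/40]$ and integers $m\ge C/\varepsilon$.*

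1. *Some Boolean class has a distribution-free $\varepsilon$-tester with $m$ examples, while every $\alpha$-estimator for it needs at least $c\varepsilon^2m^2/\alpha^2$ examples, even under the uniform distribution.*
2. *Some Boolean class has an $\varepsilon$-tester under the uniform distribution with $m$ examples, while every $\alpha$-estimator for it under that distribution needs at least $c\varepsilon m^2/\alpha^2$ examples.*

## A Proof of Lemma 3.1

We fix the parameters
$$n=4m_1,\quad B=5\varepsilon n,\quad\ell=\ln(10/\alpha),\quad\kappa=1/\ell,\quad\Delta=2049Bn/\kappa,$$
$$J=\lceil\log_2(1/\beta)\rceil,\qquad\tau=\frac{\beta^2}{27\Delta J^2},\qquad\zeta=20\varepsilon n^2\tau.$$
Then $1/\tau$ has the stated order. Also $\zeta\le\Delta\tau\le\beta\le1$, and so $n\tau\le1/20$ because $\varepsilon n\ge1$. Write $f^x$ for $f$ with its value at $x$ flipped, and $\mathrm{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$.

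### A.1 Smoothing the Tester

Given $n$ examples, keep each independently with probability $1/2$. Reject if fewer than $m_1$ are kept, which has probability at most $e^{-n/8}<0.01$. Otherwise, run the amplified tester on a uniformly random ordered selection of $m_1$ kept examples.

Let $T$ be the acceptance probability, a symmetric function of the $n$ examples, and let $A(g)=\mathbb E_{\mathcal D_g^n}T$. Then $A(g)\ge0.98$ if $g\in\mathcal H$, and $A(g)\le0.01$ if $\mathrm{opt}(g)>\varepsilon$.

For an example $z$ and a list $S$ of $n-1$ examples, define
$$\partial(z,S)=\Pr[\text{accept }(z,S)\mid z\text{ kept}]-\Pr[\text{accept }(z,S)\mid z\text{ discarded}]\in[-1,1].$$
The second term does not depend on $z$, so
$$T(z,S)-T(z',S)=\tfrac12\big(\partial(z,S)-\partial(z',S)\big).\tag{1}$$
With $S\sim\mathcal D_g^{n-1}$, $z=(x,g(x))$ and $z'=(x,1-g(x))$, put
$$a_g(x)=B\,\mathbb E[\partial(z,S)-\partial(z',S)],\quad v_g(x)=B\,\mathbb E\,\partial(z,S)^2,\quad v'_g(x)=B\,\mathbb E\,\partial(z',S)^2.$$

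**Claim A.1.** *Every $g$ satisfies $\|v_g\|_1\le5\varepsilon$. Moreover, for every light $x$,*
$$\big|10\varepsilon\big(A(g)-A(g^x)\big)-\mu(x)a_g(x)\big|\le\zeta\mu(x).$$

*Proof.* Fix $z_1,\dots,z_n$. The acceptance probability given the pattern of kept examples is a $[0,1]$-valued function on the Boolean cube. Its degree-one Fourier coefficients are $\partial(z_i,z_{-i})/2$, and its variance is at most $1/4$. Hence $\sum_i\partial(z_i,z_{-i})^2\le1$. Taking expectations under $\mathcal D_g^n$ gives $\|v_g\|_1\le B/n=5\varepsilon$.

For the second assertion, switch the labeling from $g$ to $g^x$ one example at a time. This gives
$$A(g)-A(g^x)=\mu(x)\sum_{i=1}^n\mathbb E[T(z,S_i)-T(z',S_i)],$$
where $S_i$ has $i-1$ examples labeled by $g^x$ and $n-i$ labeled by $g$. Each $S_i$ can be coupled to equal $S$ except with probability $n\mu(x)$. Replacing every $S_i$ by $S$ therefore changes the right side by at most $2n^2\mu(x)^2$. Apply (1) and multiply by $10\varepsilon$. ∎

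### A.2 A Relaxed Optimum and Its Gradients

Define
$$\Phi(f)=\min_{g:\,A(g)\ge1/2}\Big[\mathrm{dist}(f,g)+10\varepsilon\big(1-A(g)\big)\Big].$$
This function is $1$-Lipschitz in $\mathrm{dist}$. Every member of $\mathcal H$ is feasible, and every feasible $g$ is within $\varepsilon$ of $\mathcal H$. Thus
$$\mathrm{opt}(f)-\varepsilon\le\Phi(f)\le\mathrm{opt}(f)+0.2\varepsilon.\tag{2}$$

Claim A.1 controls $v_g$ but not $v'_g$. We compensate with a quadratic correction. Let $\theta(t)=t-\kappa t^2$, and put
$$Z(x,S)=B\big[\theta(\partial((x,0),S))-\theta(\partial((x,1),S))\big],\qquad u_g(x)=\mathbb E_{S\sim\mathcal D_g^{n-1}}Z(x,S).$$
The function $Z$ does not depend on $g$. By the definitions,
$$(1-2g(x))\,u_g(x)=a_g(x)-\kappa v_g(x)+\kappa v'_g(x).\tag{3}$$
Let $w_g(x)=\mathrm{clip}(u_g(x))$ on light points and $w_g(x)=0$ on heavy points.

**Lemma A.2.** *Let $g$ attain the minimum in $\Phi(f)$, and let $x$ be light. Then $a_g(x)\ge-2$, and*
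$$\Phi(f^x)-\Phi(f)\le\mu(x)\big[(1-2f(x))\,w_g(x)+\kappa v_g(x)+\zeta\big].$$

*Proof.* Compare $g$ with a member of $\mathcal H$ within distance $\varepsilon$ of it. This gives $10\varepsilon(1-A(g))\le1.2\varepsilon$, so $A(g)\ge0.88$. Hence $A(g^x)\ge0.88-n\tau\ge1/2$, and $g^x$ is feasible. By the optimality of $g$ and Claim A.1, we have $0\le\mu(x)(1+a_g(x)+\zeta)$. Therefore $a_g(x)\ge-2$.

If $f(x)\ne g(x)$, using $g$ as a candidate for $f^x$ gives $\Phi(f^x)-\Phi(f)\le-\mu(x)$. This suffices because $|w_g(x)|\le1$.

If $f(x)=g(x)$, using the better of $g$ and $g^x$ gives
$$\Phi(f^x)-\Phi(f)\le\mu(x)\big(\min\{1,a_g(x)\}+\zeta\big).$$
The function $\mathrm{clip}$ is odd, nondecreasing and $1$-Lipschitz. So (3) gives $(1-2f(x))w_g(x)\ge\min\{1,a_g(x)\}-\kappa v_g(x)$, as needed. ∎

Let $\mathcal W$ be the set of all $w_g$ such that $g$ attains the minimum in $\Phi(f)$ for some $f$.

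**Lemma A.3.** *For every $\gamma\in(0,1]$, the set $\mathcal W$ contains a $\gamma$-net in $\|\cdot\|_2$ of size at most $\exp(\Delta/\gamma^2)$.*

*Proof.* We first show that $w_g$ can be learned from examples labeled by a minimizer $g$. Fix a light point $x$ and drop it from the notation. By (3) and $a_g\ge-2$, we have $v'_g\le v_g+(|u_g|+2)/\kappa$. Since $|\theta(t)|\le2|t|$ on $[-1,1]$,
$$\mathbb EZ^2\le8B(v_g+v'_g)\le8B\big(2v_g+(|u_g|+2)/\kappa\big).\tag{4}$$

Let $\overline Z$ be the average of $Z(x,S)$ over $L$ independent lists $S$, and let $\hat w=\mathrm{clip}(\overline Z)$. If $|u_g|\le2$, then $\mathbb E(\hat w-w_g)^2\le\mathbb EZ^2/L$. If $|u_g|>2$, then $\hat w\ne w_g$ requires $|\overline Z-u_g|\ge|u_g|/2$. In that case Chebyshev's inequality gives $\mathbb E(\hat w-w_g)^2\le16\,\mathbb EZ^2/(Lu_g^2)$. In both cases, (4) yields
$$\mathbb E(\hat w-w_g)^2\le128B(v_g+1/\kappa)/L.$$
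Use the same lists for all light points, and set $\hat w=0$ on heavy points. Since $\|v_g\|_1\le1\le1/\kappa$, we obtain $\mathbb E\|\hat w-w_g\|_2^2\le256B/(\kappa L)$. For $L=\lceil2048B/(\kappa\gamma^2)\rceil$, it follows that $\|\hat w-w_g\|_2\le\gamma/2$ with probability at least $1/2$.

Now take a maximal subset of $\mathcal W$ with pairwise distances above $\gamma$, and choose a minimizer $g$ for each member. This subset is a $\gamma$-net. By averaging, some fixed choice of the $L(n-1)$ unlabeled points makes the procedure succeed for at least half of the members. Given those points, $\hat w$ depends only on their labels, so the successful members have distinct label vectors. The net therefore has size at most $2^{1+L(n-1)}\le e^{Ln}\le\exp(\Delta/\gamma^2)$. ∎

### A.3 Interpolating between Two Targets

*Proof of Lemma 3.1.* Apply Claim E.1 to $\mathcal W$. It gives a family $\mathcal G$ that vanishes on heavy points, has property 1, and approximates every member of $\mathcal W$ within $2\beta$ in $\|\cdot\|_1$.

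Let $f,f'$ be as in property 2. Start from $f_0=f$. At each point where $f$ and $f'$ differ, switch to the value of $f'$ after an independent exponential time of mean $1$. Let $f_s$ be the function at time $s$. This is a finite Markov chain, so
$$\frac{d}{ds}\mathbb E\,\Phi(f_s)=\mathbb E\sum_{x:\,f_s(x)\ne f'(x)}\big(\Phi(f_s^x)-\Phi(f_s)\big).$$
Every point in the sum is light and satisfies $1-2f_s(x)=f'(x)-f_s(x)$. Apply Lemma A.2 to each term, using one minimizer for $f_s$ throughout. Together with Claim A.1, this gives
$$\frac{d}{ds}\mathbb E\,\Phi(f_s)\le\mathbb E\max_{w\in\mathcal G}\langle w,f'-f_s\rangle+2\beta+5\kappa\varepsilon+\zeta.$$

We have $(f'-f_s)(x)=\chi_x\,(f'-f)(x)$ for independent Bernoulli variables $\chi_x$ of mean $e^{-s}$. The functional
$$\xi(\phi)=\sum_x(\chi_x-e^{-s})\,\mu(x)\,(f'-f)(x)\,\phi(x)$$
is $\tau$-diffuse, since only light points contribute. By property 1, the expected maximum above is at most $40\beta e^{-s}+2\beta$.

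Integrate over $s\in[0,\ell]$, and use $\mathbb E\,\mathrm{dist}(f_\ell,f')\le e^{-\ell}$ and $\zeta\le\beta$. We get
$$\Phi(f')-\Phi(f)\le e^{-\ell}+40\beta+5\beta\ell+5\varepsilon\le(0.1+0.2+0.05+0.25)\alpha=0.6\alpha.$$
The same bound holds with $f$ and $f'$ exchanged. By (2), $|\mathrm{opt}(f')-\mathrm{opt}(f)|\le0.6\alpha+1.2\varepsilon\le0.7\alpha$. ∎

## B Proof of Lemma 3.2

We use the notation of Section 3, together with
$$\eta_t=\mathrm H(b_{t+1}\mid z_{t+1},W_{\le t}),\qquad k_t=\mathrm I(z_{t+1};W_{\le t}),\qquad\psi_t=\mathrm H(W_{t+1}\mid W_{\le t}).$$
By exchangeability, $\eta_t$ and $\psi_t$ are nonincreasing. The chain rule gives
$$\psi_t=\mathrm H(z_1)-k_t+\eta_t,\qquad\mathrm H(b_{\le t}\mid z_{\le t})\le\sum_{s<t}\eta_s.\tag{5}$$
Since the examples $z_i$ are independent,
$$(N-t)k_t\le\mathrm I(z_{>t};W_{\le t})=\mathrm I(z_{>t};b_{\le t}\mid z_{\le t})\le\mathrm H(b_{\le t}\mid z_{\le t}).\tag{6}$$
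Put $R=7+200\varepsilon m_1=O(\varepsilon m)$. In this appendix, $\ell=\ln(4/\alpha)$.

### B.1 Near Independence Forces a Good Fit

A distribution-free tester becomes cheaper at larger distances, because we can dilute its input.

**Claim B.1.** *For every $\gamma\in[2\varepsilon,1]$, there is a test on $r\le R/\gamma$ independent draws from a distribution $P$ on pairs $((x,f(x)),b)$ with the following behavior.*

1. *If some $h\in\mathcal H$ fits all marked examples in the support of $P$, it accepts with probability at least $0.9$.*
2. *If $P(b=1,\,h(x)\ne y)\ge\gamma$ for all $h\in\mathcal H$, it accepts with probability at most $0.1$.*

*Proof.* Inspect $\lceil5/\gamma\rceil$ draws. Accept if none is marked, and otherwise let $z^\circ$ be the first marked example. Put $\rho=2\varepsilon/\gamma$, and generate $m_1$ inputs for the amplified tester as follows. With probability $1-\rho$, use $z^\circ$. With probability $\rho$, take a fresh draw, and use its example if it is marked and $z^\circ$ otherwise. Accept if this requires more than $\lceil100\rho m_1\rceil$ fresh draws, which has probability at most $0.01$. Otherwise, return the tester's answer. The total number of draws is at most $R/\gamma$.

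Without the cutoff, the inputs are independent and identically distributed given $z^\circ$. In case 1 they are labeled by $h$, so the test rejects with probability at most $0.01$. In case 2 they are labeled by $f$, and every hypothesis has error at least $\rho\gamma>\varepsilon$ on their distribution. Also $P(b=1)\ge\gamma$. The test then accepts with probability at most $e^{-5}+0.02<0.1$. ∎

**Lemma B.2.** *Let $t\le N/2$, and let $M$ be a positive integer with $M^2\le N/10$. Then*
$$\mathbb E\,\delta_t\le2\varepsilon+R/M+4R(\psi_t-\psi_{t+M}).$$

*Proof.* Condition on $W_{\le t}$. Let $Q$ be the conditional law of $(W_{t+1},\dots,W_{t+M})$, and let $\Lambda=\mathrm{KL}(Q\,\|\,P_t^M)$. Suppose that $\delta_t>\max\{2\varepsilon,R/M\}$. Take the test of Claim B.1 with $\gamma=\delta_t$. It uses $r\le R/\delta_t<M$ draws and accepts $P_t^r$ with probability at most $0.1$.

Condition further on the multiset of the remaining $N-t$ entries. The next $r$ entries are sampled from it without replacement, and $\hat h$ fits all of its marked examples. Sampling with replacement changes their law by at most $r^2/(2(N-t))\le0.1$ in total variation. So the test accepts the next $r$ entries with probability at least $0.8$, and this remains true after averaging over the multiset.

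By Pinsker's inequality and exchangeability, every block of $r$ coordinates of $Q$ has divergence at least $1/2$ from $P_t^r$. Divergence from a product measure is superadditive over disjoint blocks. Hence $\Lambda\ge\lfloor M/r\rfloor/2\ge M\delta_t/(4R)$.

In all cases, therefore, $\delta_t\le2\varepsilon+R/M+4R\Lambda/M$. Finally,
$$\mathbb E\Lambda=\sum_{i=0}^{M-1}(\psi_t-\psi_{t+i})\le M(\psi_t-\psi_{t+M}).\qquad∎$$

### B.2 A Good Fit Predicts the Marks

**Lemma B.3.** *For $t\le N/2$, we have $\eta_t\le\ell\,(2\,\mathbb E\delta_t+2t/N)+\alpha/4$.*

*Proof.* Let $h$ attain the minimum in $\delta_t$, chosen as a function of $W_{\le t}$. On the whole sample, $\hat h$ makes no more errors than $h$. So on the last $N-t$ examples it makes at most $t$ more. By exchangeability,
$$\Pr[b_{t+1}=0]\le\Pr[h(x_{t+1})\ne y_{t+1}]+t/(N-t).$$
Subtracting the probability that both events occur gives
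$$\Pr[b_{t+1}=0,\ h(x_{t+1})=y_{t+1}]\le\mathbb E\delta_t+2t/N.$$
Thus $\mathbf 1[h(x_{t+1})=y_{t+1}]$ differs from $b_{t+1}$ with probability $p\le2\,\mathbb E\delta_t+2t/N$. By Fano's inequality, $\eta_t$ is at most the binary entropy of $p$. That entropy is at most $p\ell+\ln(1+e^{-\ell})\le p\ell+\alpha/4$. ∎

### B.3 Iterating over Scales

*Proof of Lemma 3.2.* Let $J\ge0$ now denote the least integer with $2^{-J}\le2\alpha\ell$. Since $\alpha\ell\le2$, we have $2^J\le2/(\alpha\ell)$. Put
$$u_0=\lceil2^{15}R^2\ell^2\rceil,\qquad u_j=2^ju_0,\qquad K=(J+2)u_0.$$
Then $K$ has the stated order, and $N\ge128K/\alpha^2$ implies
$$N\ge32\,\ell\,2^ju_j\qquad(0\le j\le J).\tag{7}$$

We show by induction on $j\le J$ that $\eta_{u_j}\le2^{-j}$ and that some $t\in[u_j,2u_j]$ satisfies
$$\mathbb E\delta_t\le2\varepsilon+2^{-j}/(16\ell).\tag{8}$$
The entropy bound holds for $j=0$, because the marks are bits.

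Suppose that it holds for $j$. Write $u=u_j$ and $M=\lceil32R\ell2^j\rceil\le64R\ell2^j$. Then $M\le u$, and (7) gives $M^2\le N/10$ and $2u\le N/2$. By (6) and (7), $k_{2u}\le3u/N\le2^{-j}$. So (5) gives
$$\psi_u-\psi_{2u}\le\eta_u+k_{2u}\le2^{1-j}.$$
The interval $[u,2u]$ contains at least $u/(2M)$ consecutive intervals of length $M$. One of them, $[t,t+M]$, has $\psi_t-\psi_{t+M}\le4M2^{-j}/u$. By Lemma B.2,
$$\mathbb E\delta_t\le2\varepsilon+\frac RM+\frac{16RM2^{-j}}{u}\le2\varepsilon+\frac{2^{-j}}{32\ell}+\frac{2^{-j}}{32\ell},$$
which is (8).

If $j<J$, then $2^{-j}>2\alpha\ell$. Lemma B.3 gives
$$\eta_{2u}\le\eta_t\le4\varepsilon\ell+2^{-j}/8+4\ell u/N+\alpha/4.$$
Each of the four terms is at most $2^{-j}/8$. Hence $\eta_{u_{j+1}}\le2^{-j-1}$, completing the induction.

Take $t$ from (8) with $j=J$. Then $\mathbb E\delta_t\le2\varepsilon+\alpha/8\le\alpha/4$. By (5) and the monotonicity of $\eta$,
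$$\mathrm H(b_{\le t}\mid z_{\le t})\le u_0+\sum_{j=0}^Ju_j2^{-j}=K.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Take $K$ and $t$ from Lemma 3.2, with $N_0=128K/\alpha^2$. Let $P'_t$ be the marginal of $P_t$ on examples. Then $\mathbb E\,\mathrm{KL}(P'_t\,\|\,\mathcal D_f)=k_t\le2K/N$ by (6). Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{TV}(P'_t,\mathcal D_f)\le\sqrt{K/N}\le\alpha/4$.

The hypothesis attaining $\delta_t$ has error at most $P_t(b=0)+\delta_t$ under $P'_t$. Hence
$$\mathrm{opt}(f)\le P_t(b=0)+\delta_t+\mathrm{TV}(P'_t,\mathcal D_f).$$
By exchangeability, $\mathbb EP_t(b=0)=\mathbb E\,\mathrm{opt}(\widehat{\mathcal D})$. Taking expectations gives $\mathbb E\,\mathrm{opt}(\widehat{\mathcal D})\ge\mathrm{opt}(f)-\alpha/2$. Comparing with a fixed optimal hypothesis gives $\mathbb E\,\mathrm{opt}(\widehat{\mathcal D})\le\mathrm{opt}(f)$.

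Changing one example changes $\mathrm{opt}(\widehat{\mathcal D})$ by at most $1/N$. By McDiarmid's inequality, it deviates from its mean by more than $\alpha/2$ with probability at most $2e^{-N\alpha^2/2}\le2e^{-64}$. ∎

### C.2 Proof of Theorem 4.2

Take $\beta,\tau,\mathcal G$ from Lemma 3.1, and draw $N=\lceil\tau^{-1}\ln(1/\beta)\rceil$ examples. This has the stated order. Call $f':X\to\{0,1\}$ *plausible* if it agrees with the sample and
$$\Big|\langle w,f'\rangle-\frac1N\sum_{i=1}^Nw(x_i)y_i\Big|\le20\beta\qquad\text{for every }w\in\mathcal G.$$
The estimator outputs $\mathrm{opt}(f')$ for any plausible $f'$, and outputs $0$ if there is none. It can do this because $\mu$ is known.

Since $N\ge2/\tau$, the functional $\phi\mapsto\frac1N\sum_i\phi(x_i)y_i-\langle\phi,f\rangle$ is $\tau$-diffuse. By property 1 and Markov's inequality, $f$ is plausible with probability at least $0.9$. The heavy points missed by the sample have expected total mass at most $e^{-\tau N}\le\beta$. So their mass is at most $10\beta$ with probability at least $0.9$.

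Suppose that both events hold, and let $f'$ be plausible. Let $f''$ equal $f$ on heavy points and $f'$ on light points. Then $\mathrm{dist}(f',f'')\le10\beta$. Since $\mathcal G$ vanishes on heavy points, $|\langle w,f''-f\rangle|\le40\beta$ for all $w\in\mathcal G$. Property 2 gives
$$|\mathrm{opt}(f')-\mathrm{opt}(f)|\le0.7\alpha+10\beta\le\alpha.\qquad∎$$

## D Counterexamples

This appendix proves Theorem 4.3. The class encodes a system of linear equations by the conflict graph of [FGLSS96]. The testers use birthday arguments in the style of [DR11]. The lower bound uses a second-moment calculation of the kind common for planted partitions [MNS15].

### D.1 The Class

Let $k\ge3$ and $q=20k$. Consider a loopless multigraph on $[k]$ with edges $(i_j,i'_j)$ for $j\in[q]$. Call a set of edges *even* if it gives every vertex even degree. We choose the multigraph so that
$$\sum_{F\ne\emptyset\text{ even}}8000^{-|F|}\le1/99.\tag{9}$$
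To see that this is possible, draw the edges independently and uniformly among pairs of distinct vertices. A set of $r$ edges is even only if its $2r$ endpoints can be matched into equal pairs. This has probability at most $2^r(2r-1)!!\,k^{-r}$, where $2^r$ accounts for excluding loops. Since $(2r-1)!!\le2^rr!$, the expected number of even sets of size $r$ is at most $(4q/k)^r=80^r$. Thus (9) holds in expectation, and hence for some multigraph.

Let $V=[q]\times\mathbb F_2^2$ and $d=|V|=80k$. An element $(j,a)$ assigns the values $a_1,a_2$ to the variables $i_j,i'_j$. Two elements are *adjacent* if they give different values to a common variable.

The domain $X$ consists of $d$ blocks of equal size, indexed by $V$. The class $\mathcal H$ consists of the indicators of unions of blocks that form an independent set.

### D.2 Testing Is Cheap

**Claim D.1.** *For any block size, $\mathcal H$ has a distribution-free $\varepsilon$-tester with $O(\sqrt d/\varepsilon)$ examples. If $d\ge1/\varepsilon$, it has an $\varepsilon$-tester under the uniform distribution with $O(\sqrt{d/\varepsilon})$ examples.*

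*Proof.* The *type* of an example is its block together with its label. Two types *conflict* if they give different labels to the same block, or label two adjacent blocks $1$. Any conflict-free set of types is consistent with a member of $\mathcal H$.

The tester rejects exactly when it sees a conflict, so it accepts every member of $\mathcal H$. Suppose that $\mathrm{opt}(f)>\varepsilon$. It suffices to find a conflict with probability $0.9$ in a Poisson sample of mean $\lambda$, since $\lceil10\lambda\rceil$ examples then find one with probability at least $0.8$.

*Arbitrary distributions.* While two conflicting types both have positive remaining mass, subtract the smaller remaining mass $p_e$ from both. There are at most $2d$ steps. The types that retain positive mass are conflict-free, so $2\sum_ep_e>\varepsilon$.

By Poisson splitting, the subtracted pieces receive independent numbers of examples. Put $s_e=\lambda p_e$ and $\sigma=\sum_es_e>\lambda\varepsilon/2$. The probability of seeing no conflict is at most
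$$\prod_e\big(1-(1-e^{-s_e})^2\big)\le\prod_ee^{-s_e}(1+s_e)\le\exp\Big(-\sum_e\frac{s_e^2}{2+2s_e}\Big)\le\exp\Big(-\frac{\sigma^2}{4d+2\sigma}\Big),$$
where the last step is Cauchy–Schwarz. This is below $0.1$ for a suitable $\lambda=O(\sqrt d/\varepsilon)$.

*The uniform distribution.* We find disjoint conflicting pairs of types whose masses $p_e,p'_e\le1/d$ satisfy $p_e\ge1/(2d)$ and $\sum_ep'_e\ge\varepsilon/8$. Let $f^*$ give each block its majority label. If $\mathrm{dist}(f,f^*)>\varepsilon/2$, pair the majority and minority types within each block. Otherwise $\mathrm{opt}(f^*)>\varepsilon/2$. A maximal matching among the blocks with $f^*=1$ then has at least $\varepsilon d/4$ edges, and we pair their types with label $1$.

Take $\lambda=\sqrt{d/\varepsilon}\le d$. Pair $e$ is seen with probability at least $\lambda^2p_ep'_e/4$, independently across pairs. So no conflict appears with probability at most $e^{-1/64}$. Multiplying $\lambda$ by $200$ brings this below $0.1$. ∎

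### D.3 Estimation Is Expensive

**Claim D.2.** *Let $\alpha\le1/40$. For sufficiently large blocks, every $\alpha$-estimator for $\mathcal H$ under the uniform distribution needs $\Omega(d/\alpha^2)$ examples.*

*Proof.* Put $\delta=20\alpha$, and suppose that the sample size $N$ satisfies $8N\delta^2/q\le1/8000$. Given $c\in\mathbb F_2^q$, label the points of $X$ independently. A point in block $(j,a)$ receives label $1$ with probability $1/2+\delta$ if $a_1+a_2=c_j$, and with probability $1/2-\delta$ otherwise. We compare two cases.

- In the *planted* case, $c_j=s_{i_j}+s_{i'_j}$ for a uniform $s\in\mathbb F_2^k$.
- In the *null* case, $c$ is uniform.

*The optimal errors differ.* Let $\mathrm{sat}(c)$ be the largest fraction of the equations $s_{i_j}+s_{i'_j}=c_j$ that one assignment satisfies. Independent sets are exactly consistent collections of partial assignments. So if the label frequencies in all blocks equal their means, the best error is $1/2-\delta\,\mathrm{sat}(c)/2$. For large blocks, $\mathrm{opt}(f)$ is within $\alpha/10$ of this value with probability at least $0.99$.

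In the planted case, $\mathrm{sat}(c)=1$. In the null case, Hoeffding's inequality and a union bound give $\mathrm{sat}(c)\le3/4$, except with probability $2^ke^{-q/8}<0.01$. The optimal errors then differ by at least $\delta/8-\alpha/5>2\alpha$. An $\alpha$-estimator therefore distinguishes the two cases with advantage at least $1/3-0.03$.

*The samples are close.* For large blocks, the sample repeats a point with probability at most $0.01$. At a cost of $0.02$ in total variation, we may thus treat the labels as independent given $c$ and the sampled points. An example in block $(j,a)$ then reveals a bit that equals $c_j$ with probability $1/2+\delta$.

Condition on the sampled points, and let $N_j$ be the number of them in blocks $(j,\cdot)$. Let $r_j$ be the posterior mean of $(-1)^{c_j}$ in the null case. The planted law of $c$ has density $\sum_{F\text{ even}}\prod_{j\in F}(-1)^{c_j}$ with respect to the null law. Hence the likelihood ratio of the sample is $\sum_{F\text{ even}}\prod_{j\in F}r_j$.

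Under the null law, the $r_j$ are independent and have mean zero. Each observation carries at most $4\delta^2$ nats about $c_j$, so Pinsker's inequality gives $\mathbb Er_j^2\le8N_j\delta^2$. The multinomial counts satisfy $\mathbb E\prod_{j\in F}N_j\le(N/q)^{|F|}$. By orthogonality and (9),
$$\chi^2(\text{planted}\,\|\,\text{null})\le\sum_{F\ne\emptyset\text{ even}}(8N\delta^2/q)^{|F|}\le1/99.$$
The two sample laws are therefore within $\frac12\sqrt{1/99}+0.02<0.08$ in total variation, which rules out an $\alpha$-estimator. Hence $N>q/(64000\,\delta^2)=\Omega(d/\alpha^2)$. ∎

*Proof of Theorem 4.3.* Choose the largest $k$ for which the relevant bound in Claim D.1 is at most $m$. This gives $d=\Theta(\varepsilon^2m^2)$ in part 1 and $d=\Theta(\varepsilon m^2)$ in part 2. For a large enough $C$, the assumption $m\ge C/\varepsilon$ ensures $k\ge3$, and also $d\ge1/\varepsilon$ in part 2. Claim D.2 gives both lower bounds. ∎

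## E Helper Claims

The following is Dudley's chaining argument, with the usual truncation of the increments.

**Claim E.1.** *Let $\Delta\ge1$, $\beta\in(0,1/2)$, $J=\lceil\log_2(1/\beta)\rceil$ and $\tau=\beta^2/(27\Delta J^2)$. Suppose that $\mathcal W\subseteq[-1,1]^X$ contains a $\gamma$-net in $\|\cdot\|_2$ of size at most $\exp(\Delta/\gamma^2)$ for every $\gamma\in(0,1]$. Then there is a finite family $\mathcal G$ such that:*

1. *its members vanish wherever all members of $\mathcal W$ vanish;*
2. *every member of $\mathcal W$ is within $2\beta$ of $\mathcal G$ in $\|\cdot\|_1$;*
3. *every $\tau$-diffuse $\xi$ satisfies $\mathbb E\max_{w\in\mathcal G}|\xi(w)|\le2\beta$.*

*Proof.* Put $\gamma_j=2^{-j}$. For $1\le j\le J$, let $\pi_jw$ be a nearest point to $w$ in a fixed $\gamma_j$-net, and let $\pi_0w=0$. The increment $\pi_jw-\pi_{j-1}w$ has $2$-norm at most $3\gamma_j$. Let $\phi_j(w)$ be this increment, set to zero wherever its absolute value exceeds $t_j=9\gamma_j^2J/\beta$. The truncation changes it by at most $9\gamma_j^2/t_j=\beta/J$ in $\|\cdot\|_1$. So $\mathcal G=\{\sum_j\phi_j(w):w\in\mathcal W\}$ has the first two properties.

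Let $\lambda_j=1/(\tau t_j)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, Definition 2.2 gives
$$\mathbb E\exp\big(\pm\lambda_j\xi(\phi_j(w))\big)\le\exp(9\lambda_j^2\tau\gamma_j^2).$$
There are at most $\exp(3\Delta/\gamma_j^2)$ functions of the form $\pm\phi_j(w)$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality, we get
$$\mathbb E\max_w|\xi(\phi_j(w))|\le\frac{3\Delta}{\gamma_j^2\lambda_j}+9\lambda_j\tau\gamma_j^2=\frac{27\Delta\tau J}{\beta}+\frac\beta J=\frac{2\beta}J.$$
Summing over $j$ proves the third property. ∎
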